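# Tight Bounds on the Average-Case Privacy of Exact Sum Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many independent, unknown records a database needs before sum queries can be answered exactly, whatever the distribution of the records. Duan proposed an eigenvalue condition on the covariance of the queries for this purpose, but did not quantify how large the database must be. If every value of the target record must be protected, no size suffices for all distributions. We therefore average the $(\epsilon,\delta)$ guarantee over the target record and over two independent values for it. For $m$ adaptive queries with values in $\{0,\dots,B\}$, $0\le\epsilon\le1$, $0<\delta\le1/48$ and $\alpha=\max\{\epsilon,\delta\}$, we prove that the number of records needed is

$$\Theta\left(\frac{m}{\delta\alpha}\cdot\frac{\log(2mB/\alpha)}{\log(2/\alpha)}\right).$$

The lower bound uses i.i.d. records and non-adaptive queries. When $mB$ exceeds a fixed power of $2/\alpha$, these queries, scaled to $[0,1]$, have smallest covariance eigenvalue at least $1/16$. In that range the eigenvalue condition does not reduce the cost, which grows at least as $1/\delta$ rather than as $\log(1/\delta)$. The upper bound needs neither a gaussian approximation nor a condition on the covariance.

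**Keywords:** differential privacy, sum queries, query auditing, lower bounds

## 1. INTRODUCTION

Censuses, elections and distributed learning protocols publish exact sums. The usual justification is that the other records, which the adversary does not know, hide any single contribution. Duan [5] formalized this in the language of differential privacy. Consider $n$ i.i.d. records and $m$ queries with values in $[0,1]$ and covariance matrix $V$. His main theorem asserts that the exact sums are $(\epsilon,\delta)$-private if $n$ is sufficiently large and

$$\lambda_{\min}(V)>\frac{2m^2\log(2m/\delta)}{(n-1)\epsilon^2}.\tag{1}$$

He also builds a query auditor that tests (1) on the data.

The argument replaces the sum by its gaussian limit. This leaves open how large $n$ must be, and Duan asks whether the reduction to independent gaussian perturbations can be avoided [5, Section 7.1]. For a truly gaussian sum with well-conditioned $V$, about $m\log(1/\delta)/\epsilon^2$ records would suffice, so one might hope to improve (1) to this.

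In this paper we determine how far a guarantee that is uniform over distributions can go. An exact sum has low-order digits and residues, which the central limit theorem does not describe. A simple parity example shows that they rule out any uniform guarantee for the worst-case target. The substantial question concerns a typical target, and there we obtain matching bounds for independent records and integer-valued queries. Let $B$ be the largest value of a query and put

$$\alpha=\max\{\epsilon,\delta\},\qquad M=m\,\frac{\log(2mB/\alpha)}{\log(2/\alpha)}.\tag{2}$$

For $\epsilon\le1$ and $\delta\le1/48$, we show that $\Theta(M/(\delta\alpha))$ records are necessary and sufficient for privacy on average.

The lower bound is the first half of this result. We construct counting queries that are nearly uncorrelated fair bits over the reals, while almost all records lie in a Reed–Muller code modulo a prime. Modulo the code the bulk of the population vanishes, and the residue reveals how many people hold each of many rare values. For constant $\epsilon$ there are about $m\log m$ such values. For large $m$ and small $\delta$, Duan's auditor accepts these queries at database sizes where they are not private.

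The upper bound shows that no attack does better by more than a constant factor. It allows adaptive queries, different distributions for different records, and queries to arbitrary subsets of the records. One consequence is that the answers carry only $O(m\log(2mB)/n)$ nats about an average record, although their entropy can be of order $m\log n$.

## 2. PRELIMINARIES

Logarithms are natural. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change between occurrences. We write $\mathbf I$ for the identity matrix, $H$ for entropy and $I$ for mutual information.

### 2.1 Sum Queries

A database is a tuple $d=(d_1,\dots,d_n)\in D^n$. In round $t=1,\dots,m$, an analyst who has seen $a_1,\dots,a_{t-1}$ chooses functions $g_{t,i}:D\to\{0,\dots,B\}$ and receives

$$a_t=\sum_{i=1}^n g_{t,i}(d_i).$$

The transcript is $T=(a_1,\dots,a_m)$. Counting queries have $B=1$. The queries of [5], written with precision $1/B$, are the case in which $g_{t,i}$ does not depend on $i$, after division by $B$.

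We condition on the analyst's coins, so the analyst is deterministic. Only finitely many functions can then be asked, so we may take $D$ finite.

For $a\in\mathbb Z^m$, let $g_i^a(x)\in\{0,\dots,B\}^m$ list the values at $d_i=x$ of the queries asked when the answers are $a$. After an impossible prefix we use zero queries. Coordinate $t$ of $g_i^a$ depends only on $a_1,\dots,a_{t-1}$, and induction on $t$ gives

$$T=a\quad\Longleftrightarrow\quad\sum_i g_i^a(d_i)=a.\tag{3}$$

### 2.2 Differential Privacy

For distributions $P,Q$ let

$$\delta_\epsilon(P,Q)=\max_E\big(P(E)-e^\epsilon Q(E)\big).$$

This quantity cannot increase under post-processing. Let $P_{i,x}$ be the law of $T$ when $d_i$ is set to $x$ and the other records remain random. The guarantee sought in [5] is $\delta_\epsilon(P_{i,x},P_{i,x'})\le\delta$ for all $i,x,x'$. We use the following weaker one.

DEFINITION 1 (PRIVACY ON AVERAGE). *The answers are $(\epsilon,\delta)$-private on average if*

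$$\bar\delta(\epsilon):=\frac1n\sum_{i=1}^n\mathbb E_{x,x'}\,\delta_\epsilon(P_{i,x},P_{i,x'})\le\delta,$$

*where $x,x'$ are independent draws from the distribution of $d_i$.*

A lower bound for this notion is also a lower bound for the notion of [5].

### 2.3 Adversary Model

The records are independent and their distributions are public. As in [5], records known to the adversary are subtracted from the sums, so $n$ counts the *intact* records. The adversary is computationally unbounded.

Let $N(m,B,\epsilon,\delta)$ be the least $n_0$ such that the answers are $(\epsilon,\delta)$-private on average for every $n\ge n_0$, every choice of record distributions and every analyst. Throughout, $m,B\ge1$ are integers, $0\le\epsilon\le1$, $0<\delta\le1/48$, and $\alpha,M$ are given by (2).

## 3. RELATED WORK

Privacy from the randomness of the data was developed after [5] by Bhaskar et al. [3] and Bassily et al. [2]. Averaging over the differing record is in the spirit of random differential privacy [12].

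Grining and Klonowski [10] seek explicit parameters for scalar sums through normal approximation in Kolmogorov distance. That distance controls threshold tests, but not the residue tests used here. For vector sums, Elkordy et al. [7] obtain a mutual information bound of order $m/n$ when the whitened coordinates are independent. Zhang et al. [17] prove an eigenvalue criterion when the aggregate is gaussian. Our lower bound shows that good conditioning cannot replace such assumptions.

The best distribution-free bound we know of is the description-length argument [6, 9]. The transcript takes at most $(nB+1)^m$ values, so it carries at most $m\log(nB+1)/n$ nats about an average record. In our notation this gives

$$N=O\big(m\log(2mB/\delta)/(\delta\alpha)\big).$$

For fixed $m$ and $B$, this exceeds the true order by a factor of $\log(1/\delta)$. Acharya and Suresh [1] remove the corresponding logarithm for a single accuracy query on uniformly random labels. Our bound covers any number of queries and arbitrary independent records.

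We use several known ideas. The random columns in Lemma 3 follow the coin-weighing argument of Erdős and Rényi [8]; our addition is to make it work in the presence of an arbitrarily large, well-conditioned population. Lemma 4 uses the Fourier method of Halász [11]. Choosing a scale by the chain rule is familiar from correlation rounding [14]. Averaging over blocks underlies Stam's inequality [16] and the maximal correlation bound of [4]. Lemma 7 is a version of this for finite shifts and adaptive queries. The variational inequality in Lemma 6 is used as in [15].

## 4. PRIVACY AND RESIDUES

In this section the records are i.i.d., and one fixed map $g:D\to\{0,\dots,B\}^m$ is applied to all of them. We write $V$ for the covariance matrix of $g(d_1)/B$.

### 4.1 Why Averaging Is Needed

Let $D=\{0,1\}^3$ and let $g$ be the identity. A record equals $(1,0,0)$ with probability $n^{-2}$, and is otherwise uniform on the four vectors of even weight. Those vectors have pairwise independent coordinates, so $V\succeq(1-n^{-2})\mathbf I/4$.

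With probability at least $1-1/n$, the parity of $a_1+a_2+a_3$ equals the parity of the target's weight. Hence the target values $(1,0,0)$ and $(0,0,0)$ have $\delta_\epsilon\ge1-(1+e^\epsilon)/n$. No database size protects all values for all well-conditioned distributions.

This example harms a value that almost nobody holds. We next find how much of the population can be harmed.

### 4.2 Rare Types

Put

$$\nu=\max\{1,\lfloor(48\alpha)^{-2}\rfloor\},\qquad\eta=\frac1{48\sqrt\nu}.$$

Then $1/(68\alpha)\le\sqrt\nu\le1/\alpha$ and $\delta\sqrt\nu\le1/48$. For an integer $K\ge1$ let

$$n_K=1+\left\lfloor\frac{K\sqrt\nu}{24\delta}\right\rfloor,\qquad q=\frac{\nu}{n_K-1}.$$

We have $n_K-1\ge2K\nu$, so $Kq\le1/2$.

A record takes each of $K$ special values, called *types*, with probability $q$. Otherwise it is *ordinary* and follows a distribution that we will choose. By the law of total covariance, $V$ dominates half the covariance of $g/B$ on an ordinary record.

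Let $N_j$ count the records of type $j$ among $n_K$ records. Whatever value $d_1$ is given, $N_j$ is distributed as $W$ or $W+1$, where $W\sim\mathrm{Bin}(n_K-1,q)$ has mean $\nu$. In particular $\mathbb EN_j\le2\nu$.

We say that $g$ *decodes $K$ types* if there are functions $\hat N_j$ of the transcript with $\Pr[\hat N_j\ne N_j]\le\eta$, for every $j$ and every value of $d_1$.

LEMMA 1. *If $g$ decodes $K$ types, then $\bar\delta(\epsilon)\ge2\delta$ for every $n\le n_K$. Moreover $n_K\ge K/(1632\,\delta\alpha)$.*

PROOF. Take $n=n_K$. Let $x$ be ordinary and let $x'$ have type $j$. Then $N_j$ is distributed as $W$ when $d_1=x$, and as $W+1$ when $d_1=x'$.

If $\nu\ge2$, then $\epsilon\le\eta$. The standard estimate for binomial coefficients [13, Chapter 10] gives $\Pr[W=\nu]\ge(8\nu)^{-1/2}\ge16\eta$. The event $\{\hat N_j\le\nu\}$ therefore shows that

$$\delta_\epsilon(P_{1,x},P_{1,x'})\ge\Pr[W=\nu]-(e^\epsilon-1)-(1+e^\epsilon)\eta\ge11\eta\ge\frac1{6\sqrt\nu}.$$

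If $\nu=1$, then $\Pr[W=0]\ge1/4$. The event $\{\hat N_j=0\}$ gives $\delta_\epsilon\ge1/4-(1+e)\eta\ge1/6$.

A random pair $(x,x')$ has $x$ ordinary and $x'$ special with probability at least $Kq/2$. Thus

$$\bar\delta(\epsilon)\ge\frac{Kq}{12\sqrt\nu}=\frac{K\sqrt\nu}{12(n_K-1)}\ge2\delta.$$

Adding an independent record to a non-adaptive sum is post-processing, so the bound also holds for smaller $n$. The last claim follows from $\sqrt\nu\ge1/(68\alpha)$. $\square$

Decoding $m$ types is immediate: map ordinary records to $0$ and type $j$ to the unit vector $e_j$. That construction has a small covariance. The next two are well conditioned, and decode more types when $B$ or $m$ is large.

### 4.3 Using the Precision

LEMMA 2. *Let $\beta=300\nu^2$ and suppose $B\ge\beta$. There is a construction with $\lambda_{\min}(V)\ge1/8$ that decodes $m\lfloor\log B/\log\beta\rfloor$ types.*

PROOF. Let $s=\lfloor\log B/\log\beta\rfloor$. For an ordinary record, $g$ is uniform on $\{0,B\}^m$, which gives the eigenvalue bound. The types are the pairs $(t,l)$ with $1\le t\le m$ and $0\le l<s$. Type $(t,l)$ is mapped to $\beta^le_t$. Then

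$$a_t\equiv\sum_{l<s}\beta^lN_{t,l}\pmod B.$$

Let $\hat N_{t,l}$ be digit $l$ of $a_t\bmod B$ in base $\beta$. It is correct unless one of the following holds:

$$\sum_{h<s}\beta^hN_{t,h}\ge\beta^s,\qquad\sum_{h<l}\beta^hN_{t,h}\ge\beta^l,\qquad N_{t,l}\ge\beta.$$

By Markov's inequality each has probability at most $2\nu/(\beta-1)$. The total is at most $\eta$. $\square$

### 4.4 Using the Dimension

Counting queries have no spare digits. We replace the multiples of $B$ by a code that has large codimension modulo a prime and is nevertheless well conditioned over the reals.

LEMMA 3. *If $m\ge C_1\nu^2$, there is a construction with $g(D)\subseteq\{0,B\}^m$ and $\lambda_{\min}(V)\ge1/16$ that decodes at least $c\,m\log m/\log(2\nu)$ types.*

PROOF. By scaling, assume $B=1$. Choose a prime $p\in[\sqrt m/2,\sqrt m]$. Taking $C_1$ large makes $p/\nu$, and hence $p$, as large as we need. Index $p^2$ of the queries by $u\in\mathbb F_p^2$. The remaining queries are independent fair bits on ordinary records and zero on special ones, and the decoder ignores them.

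*Ordinary records.* Choose $w\in\mathbb F_p^2$ and $f:\mathbb F_p\to\{0,1\}$ independently and uniformly. Query $u$ has value $f(\langle w,u\rangle)$.

Each value is a fair bit. For $u\ne u'$, the arguments of $f$ coincide with probability $1/p$, and otherwise the two bits are independent. The covariance of these queries is therefore

$$\frac14\Big(1-\frac1p\Big)\mathbf I+\frac1{4p}\mathbf 1\mathbf 1^\top\succeq\frac18\mathbf I,$$

which gives the eigenvalue bound.

Every function on $\mathbb F_p$ is a polynomial of degree at most $p-1$. So, modulo $p$, every ordinary vector lies in the space $\mathcal C$ of evaluations of bivariate polynomials of total degree at most $p-1$. This space has dimension $p(p+1)/2$ and codimension $\rho=p(p-1)/2$.

*Special records.* Put

$$\Gamma=200\nu^2,\qquad K=\left\lfloor\frac{\rho\log p}{10\log(3\Gamma)}\right\rfloor.$$

Then $c\,m\log m/\log(2\nu)\le K\le p^3$. Type $j$ is mapped to a vector $y_j\in\{0,1\}^{p^2}$, chosen below. The transcript determines the class of $\sum_jN_jy_j$ in $\mathbb F_p^{p^2}/\mathcal C$. Let

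$$\mathcal U=\Big\{v\in\mathbb Z_{\ge0}^K:\ \sum_jv_j\le\Gamma K,\ \max_jv_j<p\Big\}.$$

The vector $(N_j)$ violates the first constraint with probability at most $2\nu/\Gamma=1/(100\nu)$. It violates the second with probability at most

$$K\Pr[W\ge p-1]\le p^3\Big(\frac{e\nu}{p-1}\Big)^{p-1}\le p^32^{1-p}\le\frac1{100\nu}.$$

The total is at most $\eta$. It remains to choose the $y_j$ so that $v\mapsto\sum_jv_jy_j$ is injective from $\mathcal U$ to $\mathbb F_p^{p^2}/\mathcal C$.

*Injectivity.* Choose all entries of the $y_j$ as independent fair bits. Let $z\ne0$ be a difference of two members of $\mathcal U$, with $s$ nonzero entries. These entries are also nonzero modulo $p$.

The coordinates of $\sum_jz_jy_j$ are independent. Each takes any given residue with probability at most $1/2$, as one sees by conditioning on all but one relevant bit. By Fourier inversion and Hölder's inequality, this probability is also at most

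$$\frac1p\sum_{|\theta|<p/2}|\cos(\pi\theta/p)|^s\le\frac1p\sum_{\theta\in\mathbb Z}e^{-s\pi^2\theta^2/(2p^2)}\le\frac1p+\frac1{\sqrt s}.$$

Membership in $\mathcal C$ determines some $\rho$ coordinates from the others. Hence

$$\Pr\Big[\sum_jz_jy_j\in\mathcal C\Big]\le\min\Big\{\frac12,\ \frac1p+\frac1{\sqrt s}\Big\}^{\rho}.$$

There are at most $(2pK)^p\le(2p^4)^p$ differences with $s\le p$. Their total failure probability is at most $(2p^4)^p2^{-\rho}<1/2$.

The number of all differences is at most

$$|\mathcal U|^2\le\binom{\Gamma K+K}{K}^2\le(3\Gamma)^{2K}\le p^{\rho/5}.$$

Those with $s>p$ therefore contribute at most $p^{\rho/5}(2/\sqrt p)^\rho<1/2$. Some choice of the $y_j$ is thus injective. $\square$

### 4.5 The Lower Bound

THEOREM 1. *For all $m,B\ge1$, $0\le\epsilon\le1$ and $0<\delta\le1/48$, there are a record distribution and $m$ non-adaptive queries with values in $\{0,\dots,B\}$ such that, for i.i.d. records,*

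$$\bar\delta(\epsilon)\ge2\delta\qquad\text{whenever}\quad n\le\frac{cM}{\delta\alpha}.$$

*If $mB\ge(2/\alpha)^{C_0}$, they can be chosen with $\lambda_{\min}(V)\ge1/16$.*

PROOF. By Lemma 1 it suffices to decode at least $cM$ types. Note that $M=m\big(1+\log(mB)/\log(2/\alpha)\big)$.

If $mB<(2/\alpha)^{C_0}$, then $M\le(1+C_0)m$, and the unit vector construction suffices.

Otherwise $\max\{m,B\}\ge(2/\alpha)^{C_0/2}$. Since $\nu\le\alpha^{-2}$, a large enough $C_0$ makes Lemma 2 applicable when $B\ge m$, and Lemma 3 applicable when $m>B$. In either case the number of decoded types is at least $c\,m\log\max\{m,B\}/\log(2/\alpha)$, which is at least a constant times $M$. $\square$

## 5. PRIVACY OF SUM QUERIES

We return to the general model of Section 2. The plan is to reveal to the adversary all but $k$ of the records. We find a $k$ at which little is learned about one more record, and then average over about $n/k$ disjoint blocks that could each have hidden the target.

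### 5.1 Two Tools

Put $R=mB^2$.

LEMMA 4. *Let $Y_1,\dots,Y_k$ be independent random vectors in $\{0,\dots,B\}^m$, and let $\Sigma$ be the covariance of their sum. For every $b$,*

$$\Pr\Big[\sum_iY_i=b\Big]\le(5m^{3/2}B^2)^m\det(R\mathbf I+\Sigma)^{-1/2}.$$

PROOF. Let $Y_i'$ be an independent copy of $Y_i$, and let $\|\cdot\|$ denote distance to the nearest integer. Define

$$\omega(\theta)^2=\sum_i\mathbb E\|\langle\theta,Y_i-Y_i'\rangle\|^2.$$

Minkowski's inequality gives $\omega(\theta-\theta')\le\omega(\theta)+\omega(\theta')$. Let $\phi(\theta)$ be the characteristic function of the sum at $2\pi\theta$. Since $\cos(2\pi y)\le1-8\|y\|^2$, we have $|\phi(\theta)|\le e^{-4\omega(\theta)^2}$.

Divide $[0,1]^m$ into $(2mB)^m$ closed cubes of side $1/(2mB)$. In one cube let $\theta_0$ minimize $\omega$, and write $u=\theta-\theta_0$ for $\theta$ in that cube. Then $|\langle u,Y_i-Y_i'\rangle|\le1/2$, so

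$$2u^\top\Sigma u=\omega(u)^2\le4\omega(\theta)^2.$$

Also $|u|^2\le1/4$. Hence $|\phi(\theta)|\le e^{1/2}\exp(-2u^\top(\mathbf I+\Sigma)u)$. The integral of $|\phi|$ over the cube is at most $e^{1/2}(\pi/2)^{m/2}\det(\mathbf I+\Sigma)^{-1/2}$.

Summing over the cubes, Fourier inversion bounds the probability by $(5mB)^m\det(\mathbf I+\Sigma)^{-1/2}$. Finally, $\mathbf I+\Sigma\succeq(R\mathbf I+\Sigma)/R$. $\square$

LEMMA 5. *Let $0\preceq V_i\preceq R\mathbf I$ for $i\in[n]$, and write $V_S=\sum_{i\in S}V_i$. If $S$ is a uniformly random set of size $k\ge1$, then*

$$\mathbb E\log\det(R\mathbf I+V_S)\ge\log\det(R\mathbf I+V_{[n]})-2m\log(n/k).$$

PROOF. Consider any set $S$ of size $l$, and let $A=R\mathbf I+V_S$. For $i\in S$ we have $A\succeq2V_i$. Since $-\log(1-y)\le2y$ on $[0,1/2]$,

$$\log\det A-\log\det(A-V_i)\le2\operatorname{tr}(A^{-1}V_i).$$

The average of the right side over $i\in S$ is at most $2m/l$. Start from $[n]$, delete random elements one at a time, and sum over $l=k+1,\dots,n$. $\square$

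### 5.2 The Information in Exact Answers

The next bound depends on the fraction of records kept hidden, but not otherwise on $n$. We write $d_U$ for the records indexed by $U$.

LEMMA 6. *Let $S$ be a uniformly random set of size $k$, where $1\le k\le n/2$. Then*

$$J:=\mathbb E_S\,I(d_{S^c};T)\le Cm\log(2mBn/k).$$

PROOF. For fixed $a$, let $V_i(a)$ be the covariance of $g_i^a(d_i)$. Its trace is at most $R$. Let $\mu(a)=\sum_i\mathbb Eg_i^a(d_i)$ and $A(a)=R\mathbf I+V_{[n]}(a)$. All these moments are taken under the prior, without conditioning on $T=a$. Put

$$\Lambda=\tfrac12\mathbb E\log\det A(T).$$

We compare both $H(T\mid d_{S^c})$ and $H(T)$ with $\Lambda$.

*The conditional entropy.* Fix $S$. By (3) and Lemma 4,

$$\Pr[T=a\mid d_{S^c}]\le(5m^{3/2}B^2)^m\det(R\mathbf I+V_S(a))^{-1/2}.$$

Take negative logarithms at $a=T$ and average. The set $S$ is independent of $T$, so Lemma 5 gives

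$$\mathbb E_SH(T\mid d_{S^c})\ge\Lambda-m\log(5m^{3/2}B^2n/k).\tag{4}$$

*The entropy.* Write $A(a)=FF^\top$, with $F$ lower triangular and positive on the diagonal. Let $z(a)=F^{-1}(a-\mu(a))$. The leading $t\times t$ block of $A(a)$ and the first $t$ entries of $\mu(a)$ depend only on $a_1,\dots,a_{t-1}$. Consequently

$$z_t=(a_t-c_t)/F_{tt},$$

where $c_t$ and $F_{tt}$ are functions of the earlier answers. Also $F_{tt}\ge\sqrt R\ge1$.

We first bound $\mathbb E|z_t(T)|$. Let $w^\top$ be row $t$ of $F^{-1}$, so that $w^\top A(a)w=1$. Define

$$f_i^a(x)=\langle w,\ g_i^a(x)-\mathbb Eg_i^a(d_i)\rangle.$$

For fixed $a$, the variables $f_i^a(d_i)$ are independent and centered. They are bounded in absolute value by $|w|\sqrt R\le1$, and their variances sum to at most 1. Since $e^y\le1+y+y^2$ for $|y|\le1$, every set $U$ satisfies

$$\mathbb E\exp\Big|\sum_{i\in U}f_i^a(d_i)\Big|\le2e.$$

The Donsker–Varadhan inequality states that $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$. Apply it to the joint law of $(d_U,T)$ and the product of its marginals. This gives

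$$\mathbb E\Big|\sum_{i\in U}f_i^T(d_i)\Big|\le I(d_U;T)+2.$$

Average over $U=S^c$. By (3), $z_t(T)=\sum_if_i^T(d_i)$, so Jensen's inequality yields $(1-k/n)\mathbb E|z_t(T)|\le J+2$. Thus

$$\mathbb E|z_t(T)|\le s:=2J+4.$$

Given the earlier answers, compare the law of $a_t$ with the distribution on $\mathbb Z$ proportional to $\exp(-|a_t-c_t|/(sF_{tt}))$. Its normalizing constant is at most $1+2sF_{tt}\le3sF_{tt}$. Nonnegativity of relative entropy gives

$$H(a_t\mid a_1,\dots,a_{t-1})\le\mathbb E\log(3sF_{tt})+1.$$

Summing over $t$,

$$H(T)\le\Lambda+m\log(3es).\tag{5}$$

*Conclusion.* Subtract (4) from (5), and put $y=J/m$, which is finite. Since $s\le4m(1+y)$,

$$y\le\log(60e\,m^{5/2}B^2n/k)+\log(1+y).$$

The lemma follows from $\log(1+y)\le1+y/2$. $\square$

### 5.3 From Blocks to the Whole Database

We use the triangular discrimination

$$\Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q},$$

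with $0/0=0$. It cannot increase under post-processing.

Let $(O_x)$ be a family of laws indexed by a random $x$, with mixture $O$. For independent copies $x,x'$,

$$\mathbb E\Delta(O_x,O_{x'})\le2\mathbb E\big\|\sqrt{O_x}-\sqrt{O_{x'}}\big\|_2^2\le4\mathbb E\big\|\sqrt{O_x}-\sqrt O\big\|_2^2\le4\mathbb E\,\mathrm{KL}(O_x\|O).\tag{6}$$

LEMMA 7. *Fix $i,x,x'$ and disjoint sets $G_1,\dots,G_r\subseteq[n]\setminus\{i\}$. Let $\Delta_j$ be the triangular discrimination between the laws of $(T,d_{[n]\setminus(G_j\cup\{i\})})$ under $d_i=x$ and under $d_i=x'$. Let $\bar\Delta$ be the average of the $\Delta_j$. Then*

$$\delta_\epsilon(P_{i,x},P_{i,x'})\le\bar\Delta+\min\Big\{\frac{\bar\Delta}{r\epsilon},\ \sqrt{\frac{\bar\Delta}r}\Big\},$$

*where the first term of the minimum is omitted if $\epsilon=0$.*

PROOF. Let $G_0$ contain the remaining records other than $i$. We define distributions on integer arrays $b=(b_{t,j})$, with rows $1\le t\le m$ and columns $0\le j\le r$.

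- Under $Q$, set $d_i=x'$ and let $b_{t,j}$ be the contribution of $G_j$ to answer $t$.
- Under $P_j$, for $1\le j\le r$, set $d_i=x$ and form the same contributions. Then add $v_t=g_{t,i}(x)-g_{t,i}(x')$ to $b_{t,j}$ for every $t$.

In all these experiments the transcript is recovered from $b$ by the same recursion,

$$a_t=g_{t,i}(x')+\sum_{j=0}^rb_{t,j}.$$

It has law $P_{i,x'}$ under $Q$ and law $P_{i,x}$ under every $P_j$.

Under $P_j$ and under $Q$, the array is the same function of $T$ and the records outside $G_j\cup\{i\}$. Indeed, the other columns can be computed directly, and column $j$ is found by subtraction. Hence $\Delta(P_j,Q)\le\Delta_j$.

*Conditional independence.* Let $p_{j,t}^a$ be the mass function of the first $t$ coordinates of $\sum_{l\in G_j}g_l^a(d_l)$, for fixed $a$. It depends only on $a_1,\dots,a_{t-1}$. Independence of the blocks, and the induction that proves (3), give

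$$Q(b_{\le t})=\prod_{j=0}^rp_{j,t}^a(b_{\le t,j}),$$

where $a$ is recovered from $b$. The formula for $P_j$ is the same, with $b_{\le t,j}-v_{\le t}$ in factor $j$.

So under $Q$, given the first $t-1$ rows, the entries of row $t$ are independent. Moreover, the ratio $L_{j,t}=P_j(b_{\le t})/Q(b_{\le t})$ depends on row $t$ only through $b_{t,j}$. It is a nonnegative $Q$-supermartingale starting at 1.

*Orthogonal martingales.* Let $Z_{j,t}=(L_{j,t}-1)/(L_{j,t}+1)$. Writing $u=L_{j,t-1}$ and $y=L_{j,t}$, we have

$$Z_{j,t}-Z_{j,t-1}=\frac{2(y-u)}{(1+u)^2}-\frac{2(y-u)^2}{(1+u)^2(1+y)}\le\frac{2(y-u)}{(1+u)^2}-\frac12(Z_{j,t}-Z_{j,t-1})^2.$$

Since $\mathbb E_Q[y\mid b_{<t}]\le u$, it follows that

$$\gamma_{j,t}:=-\mathbb E_Q[Z_{j,t}-Z_{j,t-1}\mid b_{<t}]\ge\tfrac12\mathbb E_Q[(Z_{j,t}-Z_{j,t-1})^2\mid b_{<t}]\ge0.$$

Thus $U_j=Z_{j,m}+\sum_t\gamma_{j,t}$ is the final value of a martingale starting at 0. It satisfies $U_j\ge Z_{j,m}$ and

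$$\mathbb E_QU_j^2\le2\sum_t\mathbb E_Q\gamma_{j,t}=-2\mathbb E_QZ_{j,m}=\Delta(P_j,Q).$$

At each step the increments for different $j$ are conditionally independent and centered. The $U_j$ are therefore orthogonal, and their average $\bar U$ has $\mathbb E_Q\bar U^2\le\bar\Delta/r$.

*The privacy bound.* Pointwise,

$$P_j-Q=2QZ_{j,m}+\frac{(P_j-Q)^2}{P_j+Q},$$

where the first term is zero when $Q=0$. Sum this over the arrays whose transcript lies in an event $E$, and average over $j$. Using $e^\epsilon-1\ge\epsilon$,

$$P_{i,x}(E)-e^\epsilon P_{i,x'}(E)\le\bar\Delta+\mathbb E_Q(2\bar U-\epsilon)_+.$$

The last term is at most $\mathbb E_Q\bar U^2/\epsilon$, because $2y-\epsilon\le y^2/\epsilon$. It is also at most $2\mathbb E_Q\bar U_+=\mathbb E_Q|\bar U|\le\sqrt{\bar\Delta/r}$. $\square$

### 5.4 The Number of Records

THEOREM 2 (MAIN). *For all integers $m,B\ge1$, all $0\le\epsilon\le1$ and all $0<\delta\le1/48$, with $\alpha=\max\{\epsilon,\delta\}$,*

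$$N(m,B,\epsilon,\delta)=\Theta\left(\frac m{\delta\alpha}\cdot\frac{\log(2mB/\alpha)}{\log(2/\alpha)}\right),$$

*where the implied constants are absolute.*

PROOF. The lower bound is Theorem 1. For the upper bound, suppose $n\ge C_3M/(\delta\alpha)$ with $C_3\ge8$ large. In particular $\alpha n\ge8$. For a uniformly random permutation $\sigma$ of $[n]$, let

$$I_k=\mathbb E_\sigma\,I\big(d_{\sigma(k)};T\mid d_{\sigma(k+1)},\dots,d_{\sigma(n)}\big).$$

Put $k_0=\lfloor\alpha n/2\rfloor-1$, so that $\alpha n/4\le k_0\le n/2$. The chain rule and Lemma 6 give

$$\sum_{k=k_0+1}^nI_k\le C_2\,m\log(2mB/\alpha).$$

On the other hand, $\sum_{k=k_0+1}^n1/k\ge\log(2/\alpha)$. Some $k$ with $k_0<k\le n$ therefore satisfies

$$kI_k\le C_2M.$$

Choose the target $i$ uniformly. From the other records choose, uniformly at random,

$$r=\left\lfloor\frac{n-1}{k-1}\right\rfloor\ge\frac n{2k}$$

disjoint blocks of size $k-1$. Each pair $(i,G_j)$ is distributed as $(\sigma(k),\{\sigma(1),\dots,\sigma(k-1)\})$. By (6) and independence of the records, averaging also over $x,x'$ gives

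$$\mathbb E\bar\Delta\le4I_k\le4C_2M/k.$$

Lemma 7 and Jensen's inequality now yield

$$\bar\delta(\epsilon)\le\frac{16C_2M}{\alpha n}+\min\left\{\frac{8C_2M}{\epsilon n},\ \sqrt{\frac{8C_2M}n}\right\}.$$

Use the first term of the minimum if $\alpha=\epsilon$, and the second if $\alpha=\delta$. In both cases the right side is at most $\delta$ for large enough $C_3$. $\square$

## 6. SPECTRAL QUERY AUDITING

The auditor of [5] forms the centered matrix with one row for each query asked so far and one column for each record. It answers if the smallest singular value exceeds $m\sqrt{2\log(2m/\delta)}/\epsilon$. Our construction passes this test on the data, as well as the population condition (1).

THEOREM 3. *Let $0<\epsilon\le1$, $0<\delta\le\min\{\epsilon,1/48\}$ and $m\ge(2/\epsilon)^{C_0}$. There are a record distribution and $m$ non-adaptive counting queries with the following property. For $n$ i.i.d. records with*

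$$\frac{Cm^2\log(2m/\delta)}{\epsilon^2}\le n\le\frac{c\,m\log m}{\delta\epsilon\log(2/\epsilon)},$$

*condition (1) holds, and the auditor answers every query with probability at least $1-\delta/8$. Yet the audited mechanism is not $(\epsilon,\delta)$-private, even on average.*

PROOF. Use Theorem 1 with $B=1$. Since $\lambda_{\min}(V)\ge1/16$, condition (1) holds for large $C$.

Fix any value of the target. By Hoeffding's inequality and a union bound, all empirical first and second moments of the queries lie within $1/(100m)$ of their population values, except with probability $\delta/8$. On this event the empirical covariance is within $3/100$ of $V$ in operator norm.

The centered $m\times n$ matrix $X$ then satisfies $XX^\top\succeq(n/32)\mathbf I$, and so does every principal submatrix of $XX^\top$. All the auditor's tests pass.

Auditing thus changes each $P_{i,x}$ by at most $\delta/8$ in total variation. It reduces $\bar\delta(\epsilon)$ by at most $(1+e)\delta/8<\delta$, and before auditing $\bar\delta(\epsilon)\ge2\delta$. $\square$

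For example, fix $\epsilon$, take $m$ large and let $\delta=2^{-m}$. The auditor accepts with $O(m^3)$ records, while privacy requires more than $2^m$.

The main theorem of [5] includes the proviso that $n$ be sufficiently large. Theorem 3 shows that this proviso can dominate (1) exponentially, and that the auditor does not detect when it fails.

## 7. DISCUSSION

### 7.1 Convergence

The same arguments give the worst-case rate at which information about one record disappears.

COROLLARY 1. *For $n\ge2$ independent records and $m$ adaptive queries with values in $\{0,\dots,B\}$,*

$$\frac1n\sum_iI(d_i;T)\le\frac{Cm\log(2mB)}n.$$

*For $n\ge Cm\log(2mB)$, this is attained up to a constant by i.i.d. records and non-adaptive queries.*

PROOF. The left side is $I_n$. By independence, conditioning on other records cannot decrease the information about the target, so $I_k\ge I_n$ for every $k$. Lemma 6 with $k=\lfloor n/2\rfloor$ and the chain rule give $(n/2)I_n\le Cm\log(2mB)$.

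Conversely, (6) and Lemma 7 with a single block of size $n-1$ give $\bar\delta(1)\le8I_n$. Apply Theorem 1 with $\epsilon=1$ and $\delta=cM/n$. $\square$

For counting queries the worst-case rate is thus $m\log m/n$ when $m\ge2$ and $n\ge Cm\log m$. It lies between the gaussian rate $m/n$ and the description-length bound $m\log n/n$.

The precision $B$ cannot be removed either. Letting $B$ grow in Theorem 1 shows that no number of records suffices uniformly for even one $[0,1]$-valued query of variance at least $1/16$.

### 7.2 Multiple Databases

Limits on the number of queries are hard to enforce when databases overlap [5, Section 4.2]. Since $g_{t,i}$ may vanish for some $i$, Theorem 2 covers arbitrary overlaps. One takes $n$ to be the number of intact individuals in the union, and $m$ the total number of queries to all the databases. The guarantee is an average over the union, so a small set of individuals may still be exposed.

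### 7.3 Limitations

Our upper bound assumes independent records and does not protect every value. Section 4.1 shows that the second restriction is unavoidable without further assumptions.

When $mB<(2/\alpha)^{C_0}$, the formula for $N$ is still tight, but our example is not well conditioned. We do not determine how much an eigenvalue condition helps in that range. We also make no claim that the decoder in Lemma 3 is efficient.

## 8. CONCLUSION

We have determined, up to an absolute constant, how many independent records make exact integer-valued sum queries private on average for every distribution, for $\epsilon\le1$ and $\delta\le1/48$. The quadratic dependence on $m$ in (1) can be replaced by a nearly linear one, with no covariance condition. The logarithmic dependence on $1/\delta$ cannot be achieved, even by well-conditioned counting queries. A stronger guarantee needs assumptions on the queries beyond their covariance.
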